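# Generic Multiparametric Linear Complementarity Problems: Maximal Betti Numbers, Topological Types and Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear complementarity problems in $n$ variables with an arbitrary fixed matrix and a generic right-hand side that depends affinely on $d$ parameters. Tammer described the graph of the solution set map for $d=1$. Here every $d$ is treated. For $d<n$ we determine the exact maximum, over all matrices, of each real Betti number of the generic graph and of the sum of these numbers. If $n$ may vary as well, the nonempty generic graphs are, up to homeomorphism, precisely the interiors of compact smooth stably parallelizable $d$-manifolds. We also give local normal forms, all of which occur, and deduce that for generic data lower semicontinuity around a point is equivalent to strong regularity.

## 1 Introduction

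Let $K\in\mathbb R^{n\times n}$, $q^0\in\mathbb R^n$ and $Q\in\mathbb R^{n\times d}$, where $d\ge1$. The subject of this paper is the problem

$$\mathcal P(t)\qquad\text{Find } x\in\mathbb R^n \text{ with }\ x\ge0,\quad y:=q^0+Qt+Kx\ge0,\quad x'y=0,$$

with parameter $t\in\mathbb R^d$ and solution set $\Psi(t)$. No assumption is made on $K$.

For $d=1$ and generic $(q^0,Q)$, Theorem 4.1 of Tammer [21] states that every component of $\operatorname{gph}\Psi$ is homeomorphic to a line, a circle or a point, and that there are six types of solutions. We extend this theorem to all $d$, prove a converse, and determine how large the homology of the graph can be for given $n$ and $d$.

To state the last result, put

$$\mu(c,i)=2^{c-1}\binom{c+i-1}{i},\qquad \sigma(c,i)=\sum_{l=1}^{c}\mu(l,i).$$

For $1\le d<n$ and $c=n-d$ let

$$M_i=\begin{cases}2^{c}, & i=0,\\ \sigma(c,i), & 1\le i\le d/2,\\ \mu(c,d-i), & d/2<i\le d,\end{cases}\qquad\qquad M=1+\sigma(c,\lfloor d/2\rfloor).\tag{1}$$

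We show that for every $K$ and generic $(q^0,Q)$

$$b_i(\operatorname{gph}\Psi)\le M_i\quad(0\le i\le d),\qquad \sum_i b_i(\operatorname{gph}\Psi)\le M .$$

Each of these $d+2$ bounds is attained on a nonempty open set of data $(q^0,Q)$ when $K$ is the negative unit matrix.

Section 2 contains the estimates for polyhedra on which this rests, together with the extremal examples. In Section 3 we derive a local normal form under a rank condition. Under the same condition we extend the equivalence theorem of Dontchev and Rockafellar [6] to right-hand sides that move only in an affine subspace. The main results are Theorems 4.1 and 4.2 in Section 4, which ends with a comparison with earlier work.

We write $E$ for the unit matrix, $e_l$ for its columns and $[n]=\{1,\dots,n\}$. The operations $z^+=\max(z,0)$, $z^-=\max(-z,0)$, $|z|$, and products and powers of vectors, are componentwise. Homology has real coefficients, $b_i=\dim H_i$, and $\delta_{ij}$ is the Kronecker symbol. Polyhedra are closed and convex. A smooth manifold is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle. Compact manifolds may be disconnected and may have a boundary.

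## 2 Some global results on unions of polyhedra

The substitution $z=x-y$, $x=z^+$, $y=z^-$ identifies $\operatorname{gph}\Psi$ with the solution set of

$$F(z):=z^--Kz^+=q^0+Qt.\tag{2}$$

Since $F$ is linear on each orthant, we first study sets that meet every orthant in a polyhedron.

For a polyhedron $P\subseteq\mathbb R^n_+$ and $J\subseteq[n]$ put

$$Z(P)=\{z: |z|\in P\},\qquad \beta_i(P)=b_i(Z(P)),\qquad P_J=\{w\in P: w_l=0\text{ for some }l\in J\}.$$

Let $\Delta(P)$ be the simplicial complex of all subsets of $[n]$ on which some point of $P$ vanishes. For a complex $\Delta$, let $\Delta_J$ consist of its members contained in $J$. We use the convention $\tilde H_{-1}(\{\emptyset\})=\mathbb R$. The first statement below is known [5], [13].

**Theorem 2.1**

1. *For a nonempty polyhedron $P\subseteq\mathbb R^n_+$,*
$$\beta_i(P)=\sum_{J\subseteq[n]}\dim H_i(P,P_J)=\sum_{J\subseteq[n]}\dim\tilde H_{i-1}(\Delta(P)_J).\tag{3}$$
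2. *Let $X\subseteq\mathbb R^n$ be such that $P^\varepsilon=\{w\ge0:\varepsilon w\in X\}$ is a polyhedron, possibly empty, for each $\varepsilon\in\{\pm1\}^n$. Then*
$$b_i(X)\le 2^{-n}\sum_\varepsilon\beta_i(P^\varepsilon).$$

**Proof:** 1. Triangulate $P$ so that its faces are subcomplexes, and extend the triangulation to $Z(P)$ by reflections. The chain complex splits according to the characters $\chi_J(\varepsilon)=\prod_{l\in J}\varepsilon_l$ of the group $\{\pm1\}^n$. For a simplex $\tau$ of $P$, the chain $\sum_\varepsilon\chi_J(\varepsilon)\,\varepsilon\tau$ is zero exactly when $\tau\subseteq P_J$. So the summand belonging to $\chi_J$ is the chain complex of $(P,P_J)$.

The second equality holds because $P$ is contractible and, by the nerve theorem, $P_J$ is homotopy equivalent to $\Delta(P)_J$.

2. Fix a sign vector $\varepsilon^0$ and put $J(\varepsilon)=\{l:\varepsilon_l\ne\varepsilon_l^0\}$. Let $X_p$ be the set of all $z\in X$ for which at most $p$ of the numbers $\varepsilon^0_lz_l$ are negative. It arises from $X_{p-1}$ by adding the polyhedra $\varepsilon P^\varepsilon$ with $|J(\varepsilon)|=p$. Each of them meets $X_{p-1}$ in $\varepsilon P^\varepsilon_{J(\varepsilon)}$, and two of them meet only inside $X_{p-1}$. Excision and the exact sequences of the pairs give

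$$b_i(X)\le\sum_p\dim H_i(X_p,X_{p-1})=\sum_\varepsilon\dim H_i\big(P^\varepsilon,P^\varepsilon_{J(\varepsilon)}\big).$$

Now average over $\varepsilon^0$. For fixed $\varepsilon$, the set $J(\varepsilon)$ runs once through all subsets of $[n]$, so (3) gives the assertion. q.e.d.

We also write $\beta_i(\Delta)$ for the last sum in (3). This number depends only on the members of $\Delta$ with at most $i+1$ elements. It does not change if $\Delta$ is joined with a simplex on additional indices, because cones are acyclic.

**Definition 2.1**

1. A *simple $d$-slice* is a nonempty set $P=H\cap\mathbb R^n_+$, with $H$ an affine subspace of dimension $d$, such that at each point of $P$ the vanishing coordinates have linearly independent linear parts on $H$. If $H=\{w:\Gamma w=\gamma\}$ is given by $n-d$ equations, this means that for each $w\in P$ the columns of $\Gamma$ with $w_l>0$ span $\mathbb R^{n-d}$.
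2. Let finitely many linear forms span the dual of a space $V$ of dimension $d+1$, and let $\mathcal C\neq\{0\}$ be the cone on which they are nonnegative. They form a *simple system* if the forms vanishing at any nonzero point of $\mathcal C$ are linearly independent. We call the set of these forms a *zero set*.

In a simple system every subset of a zero set is again a zero set. If the forms are used as coordinates, every nonempty section of $\mathcal C$ by a hyperplane not through the origin is a simple $d$-slice. Small perturbations of the forms preserve both simplicity and the family of zero sets: by independence no zero set is lost, and by compactness of the unit sphere no new one arises.

For a complex $\Delta$ on $[n]$, let $\mathbb R[\Delta]$ be the quotient of $\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$ by the monomials $\prod_{l\in J}X_l$ with $J\notin\Delta$. We use three published facts.

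- **(F1)** (Reisner; see [3, Ch. 5].) If $\Delta$ triangulates a ball or sphere of dimension $d-1$, then $\mathbb R[\Delta]$ is Cohen–Macaulay of dimension $d$. Every linear system of parameters $\theta=(\theta_1,\dots,\theta_d)$ is then a regular sequence, and $\dim_{\mathbb R}\mathbb R[\Delta]/(\theta)$ is the number of maximal members of $\Delta$.
- **(F2)** (Hochster; see [3, Ch. 5].) $\dim\operatorname{Tor}^{\mathbb R[X]}_p(\mathbb R[\Delta],\mathbb R)_{p+i}=\sum_{|J|=p+i}\dim\tilde H_{i-1}(\Delta_J)$.
- **(F3)** (Stanley [20].) If $\Sigma$ is the boundary complex of a simplicial $d$-polytope, there are a linear system of parameters $\theta$ and a linear form $\omega$ with the following property. The algebra $\mathcal B=\mathbb R[\Sigma]/(\theta)$ vanishes in degrees above $d$, and $\omega^{d-2j}:\mathcal B_j\to\mathcal B_{d-j}$ is bijective for $0\le j\le d/2$.

We also need $\sigma(c,0)=2^c-1$ and, for $c,i\ge1$, the two equivalent identities

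$$\sigma(c,i)+\sigma(c,i-1)=2\mu(c,i),\qquad \sigma(c-1,i)+\sigma(c,i-1)=\mu(c,i).\tag{4}$$

They follow by induction on $c$ from Pascal's rule, in the form $\mu(c,i)=\mu(c,i-1)+2\mu(c-1,i)$.

**Theorem 2.2** *Let $1\le d<n$. Every simple $d$-slice $P\subseteq\mathbb R_+^n$ satisfies $\beta_i(P)\le M_i$ for $0\le i\le d$, and $\sum_i\beta_i(P)\le M$.*

**Proof:** The polyhedron $P$ is pointed and simple. Its normal fan is simplicial and has a convex support of dimension $d$. Hence $\Delta=\Delta(P)$ is a ball or sphere of dimension $d-1$, and its maximal members correspond to the vertices of $P$.

*Step 1: embedding into a polytope.* Write $H=\{a+Ct: t\in\mathbb R^d\}$. Perturb the $n\times(d+1)$ matrix $(a,C)$ so that all its maximal minors are nonzero. If the perturbation is small, every vertex of $P$ persists with the same vanishing coordinates.

The rows of the new matrix form a simple system. The section $R$ of its cone on which the coordinates sum to one is a simple $d$-polytope. Thus $\Delta\subseteq\Sigma:=\Delta(R)$, and $\Sigma$ is the boundary complex of the polytope dual to $R$.

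Take $\theta,\omega,\mathcal B$ from (F3). Then $S=\mathbb R[X]/(\theta)$ is a polynomial ring in $c$ variables, and $\mathcal A=\mathbb R[\Delta]/(\theta)=S/I$ is a quotient of $\mathcal B$. In particular $\theta$ is a system of parameters for $\mathbb R[\Delta]$. Put $h_i=\dim\mathcal A_i$, and note that $2^{c-1}\dim S_i=\mu(c,i)$. By (F3),

$$\omega\mathcal A_{i-1}=\mathcal A_i\quad\text{and}\quad 2^{c-1}h_i\le\mu(c,d-i)\qquad(d/2<i\le d).\tag{5}$$

*Step 2: the Koszul complex.* Let $\Lambda$ be the exterior algebra of $S_1$; it has dimension $2^c$. Since $\theta$ is a regular sequence, the Tor groups in (F2) are those of $\mathcal A$ over $S$. They are computed by the Koszul differential $\partial:\Lambda\otimes\mathcal A_i\to\Lambda\otimes\mathcal A_{i+1}$. Denote its rank by $\rho_i$, and put $\rho_{-1}=0$. Summing (F2) over $p$ gives

$$\beta_i(P)=2^ch_i-\rho_{i-1}-\rho_i.\tag{6}$$

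The Koszul complex of $S$ itself is exact except for one dimension in degree zero. By (4), the rank of $\partial$ on $\Lambda\otimes S_i$ is therefore $\sigma(c,i)$.

*Step 3: rank estimates.* Write $\Lambda=\Lambda'\oplus(\omega\wedge\Lambda')$, where $\Lambda'$ is the exterior algebra of a complement of $\mathbb R\omega$ in $S_1$. For $\alpha\in\Lambda'\otimes S$,

$$\partial(\omega\wedge\alpha)=\omega\cdot\alpha-\omega\wedge\partial\alpha,\tag{7}$$

where the dot is multiplication in $S$. As $S$ has no zero divisors, $\partial$ is injective on $(\omega\wedge\Lambda')\otimes S$.

For $i\ge1$, the space $\partial(\Lambda\otimes S_{i-1})\cap(\Lambda\otimes I_i)$ consists of cycles. It therefore meets $(\omega\wedge\Lambda')\otimes I_i$ only in zero, and its dimension is at most $2^{c-1}\dim I_i$. Hence $\rho_{i-1}\ge\sigma(c,i-1)-2^{c-1}\dim I_i$. For the numbers $\kappa_i=2^{c-1}h_i-\rho_{i-1}$ this means

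$$\kappa_i\le\mu(c,i)-\sigma(c,i-1)=\tfrac12\big(\sigma(c,i)-\sigma(c,i-1)\big)\qquad(i\ge1).$$

For $i>d/2$, (5) and (7) show that $\partial$ followed by the projection onto $\Lambda'\otimes\mathcal A_i$ is surjective. So $\kappa_i\le0$ for these $i$.

*Step 4: conclusion.* By (6), $\beta_0(P)\le2^c$, and $\beta_i(P)\le2^{c-1}h_i+\kappa_i$ for $i\ge1$. The last expression is at most $2\mu(c,i)-\sigma(c,i-1)=\sigma(c,i)$. For $i>d/2$ it is at most $\mu(c,d-i)$ by (5). Finally,

$$\sum_i\beta_i(P)=2^c+2\sum_{i\ge1}\kappa_i\le2^c+\sigma(c,\lfloor d/2\rfloor)-\sigma(c,0)=M.$$

q.e.d.

**Theorem 2.3** *Let $1\le d<n$. For each of the $d+2$ bounds in Theorem 2.2 there is a nonempty open set of pairs $(q^0,Q)$ for which $P=(q^0+\operatorname{im}Q)\cap\mathbb R^n_+$ attains that bound.*

**Proof:** In each case we construct a simple system $s,w_1,\dots,w_n$ on a space of dimension $d+1$. In linear coordinates $(s,t)$ we have $w=sq^0+Qt$, and $\Delta(P)$ consists of the zero sets that do not contain $s$. This family is stable under small perturbations of $(q^0,Q)$. By (3), one example for each bound therefore suffices.

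*Building blocks.* For $j\ge0$ and $m\ge2j$, let $\Theta(j,m)$ be the complex of subsets of $[m]$ on which some monic polynomial of degree $2j$, nonnegative on $[m]$, vanishes. We claim that

$$\beta_i(\Theta(j,m))=\delta_{i0}+\delta_{ij}\,\sigma(m-2j,j).\tag{8}$$

This is clear if $j=0$ or $m=2j$. Otherwise the vectors $(f(1),\dots,f(m))$ of values of these polynomials form a simple $2j$-slice. At a vertex, $f$ has $2j$ roots in $[m]$, and nonnegativity means that they form $j$ disjoint pairs $\{l,l+1\}$. So there are $\binom{m-j}{j}$ vertices.

Squares of polynomials show that $\Theta(j,m)$ contains all sets with at most $j$ elements. In the notation of the preceding proof, where $S$ now has $m-2j$ variables, this gives $\mathcal A_i=S_i$ for $i\le j$. These spaces already have total dimension $\binom{m-j}{j}$, so $\mathcal A_{j+1}=0$ by (F1). Now (6) and (4) give (8).

For $p\ge1$, let $V(j,p,m)$ be the space of pairs $(a,f)$, where $a\in\mathbb R^p$ and $f$ is a polynomial of degree at most $2j$ whose coefficient of degree $2j$ is $a_1+\dots+a_p$. Its dimension is $p+2j$. The forms

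$$a_1,\dots,a_p,\ f(1),\dots,f(m)\tag{9}$$

are a simple system. Indeed, all the $a_l$ together with any $2j$ of the values are independent. At a nonzero point of the cone we have $f\ne0$, so at most $2j$ values vanish. Below we always take $p=d+1-2j$.

*The bounds $M_j$ for $0\le j\le d/2$, and $M$.* Take $m=c+2j$ and $s=a_1$, and let $w$ consist of the other $n$ forms in (9). Then $\Delta(P)$ is the join of $\Theta(j,m)$ with the simplex on $a_2,\dots,a_p$. By (8), $\beta_j(P)=M_j$ and $\sum_i\beta_i(P)=1+\sigma(c,j)$. For $j=\lfloor d/2\rfloor$ this sum is $M$.

*The bounds $M_{d-j}$ for $0\le j<d/2$.* Now $p\ge2$. Take $m=c-1+2j$, and let $w$ consist of all $n$ forms in (9).

If $j=0$, put $s=a_1+\dots+a_p$. Then $Z(P)$ consists of $2^{c-1}=M_d$ disjoint $d$-spheres.

Let $j\ge1$, and let $R$ be the polytope given by $w\ge0$ and $\sum w_l=1$. Let $\varphi$ be the coefficient of $f$ of degree $2j-1$, and put

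$$s=\lambda(a_1+\dots+a_p)-\varphi .$$

Here $\lambda$ is so large that $s>0$ at all vertices of $R$ with $a\ne0$. At a vertex with $a=0$, the nonzero polynomial $f$ has $d-p=2j-1$ roots, so $\varphi\neq0$. Thus $s$ vanishes identically on no face of $R$, and $s,w_1,\dots,w_n$ is a simple system.

Put $R'=R\cap\{s\le0\}$. The maximal members of $\Delta(R')$ come from the vertices of $R$ with $a=0$ and $\varphi>0$. The root sets of the corresponding polynomials are exactly the unions of $\{1\}$ with $j-1$ disjoint pairs $\{l,l+1\}\subseteq\{2,\dots,m\}$. So $\Delta(R')$ is the join of a simplex with a copy of $\Theta(j-1,m-1)$, and

$$\beta_i(R')=\delta_{i0}+\delta_{i,j-1}\,\sigma(c,j-1).\tag{10}$$

Next consider a set $J$ of at most $j+1$ forms in (9), and let $J_f\subseteq[m]$ be its part consisting of values of $f$. We show that $J\in\Delta(R)$ if and only if $J_f\in\Theta(j,m)$.

- If $J\in\Delta(R)$, some point of $R$ has the zero set $J_f$. There $a>0$, so $J_f\in\Theta(j,m)$.
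- If $J_f\in\Theta(j,m)$ and $J$ omits some $a_l$, take $a=e_l$ and a monic $f$ as in the definition of $\Theta(j,m)$.
- If $J$ contains all the $a_l$, then $|J_f|\le j-1$. Take $a=0$ and $f(X)=\prod_{l\in J_f}(X-l)^2$.

In the last two cases a positive multiple of $(a,f)$ lies in $R$ and vanishes on $J$. Hence (8) gives

$$\beta_i(R)=\delta_{i0}+\delta_{ij}\,\sigma(c-1,j)\qquad(i\le j).\tag{11}$$

Write $R=\{w\ge0:\Gamma w=\gamma\}$ with $c$ equations. Then $Z(R)$ is homeomorphic to $\{\zeta:\Gamma\zeta^2=\gamma\}$, which is a regular level set by Definition 2.1. So $Z(R)$ is a closed orientable $d$-manifold. Radial projection identifies $Z(P)$ with $Z(R)\setminus Z(R')$, and Poincaré–Lefschetz duality gives

$$H_{d-j}(Z(P))\cong H^j(Z(R),Z(R')).$$

By (10) and (11), the cohomology sequence of the pair reduces to

$$0\to\tilde H^{j-1}(Z(R'))\to H^j(Z(R),Z(R'))\to H^j(Z(R))\to0 .$$

With (4) we obtain $\beta_{d-j}(P)=\sigma(c,j-1)+\sigma(c-1,j)=\mu(c,j)=M_{d-j}$. q.e.d.

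## 3 Local properties

For $z\in\mathbb R^n$, let $L(z)$ be the span of the vectors $Ke_l$ with $z_l>0$ and the vectors $e_l$ with $z_l<0$.

**Definition 3.1** Let $(\bar t,\bar x)\in\operatorname{gph}\Psi$ correspond to the solution $(\bar t,\bar z)$ of (2). The point is *transversal* if
$$L(\bar z)+\operatorname{im}Q=\mathbb R^n.$$
Its *type* is the pair $(k,r)$, where $k$ is the number of zero components of $\bar z$ and $r=n-k-\dim L(\bar z)$.

**Theorem 3.1** *At a transversal point of type $(k,r)$ we have $k+r\le d$. There are $(k+r)\times k$ matrices $A,B$, a linear automorphism $T$ of $\mathbb R^d$, and a piecewise affine homeomorphism $(w,\xi,\eta)\mapsto(t,x)$ from a neighbourhood of $0$ in $\mathbb R^k\times\mathbb R^r\times\mathbb R^{d-k-r}$ onto a neighbourhood of the point in $\operatorname{gph}\Psi$, with $0\mapsto(\bar t,\bar x)$, such that*

$$T(t-\bar t)=(Aw^++Bw^-,\ \eta).\tag{12}$$

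**Proof:** Let $J=\{l:\bar z_l=0\}$ and $w=z_J$, and let $v$ collect the other components of $z-\bar z$. Near $\bar z$,

$$F(z)-F(\bar z)=Gv+f(w),\qquad f(w)=E_Jw^--K_Jw^+ .$$

Here the subscript $J$ selects columns of the matrices, $\operatorname{im}G=L(\bar z)$ and $\dim\ker G=r$.

Choose a linear surjection $\Pi:\mathbb R^n\to\mathbb R^{k+r}$ with kernel $L(\bar z)$. By transversality $\Pi Q$ is surjective. So $k+r\le d$, and there is an automorphism $T$ whose first $k+r$ rows form $\Pi Q$.

Let $G^\dagger$ be a right inverse of $G$ on its image. Locally, (2) is equivalent to

$$\Pi Q(t-\bar t)=\Pi f(w),\qquad v=G^\dagger\big(Q(t-\bar t)-f(w)\big)+\xi,\quad \xi\in\ker G.$$

Put $A=-\Pi K_J$ and $B=\Pi E_J$, and let $\eta$ consist of the last $d-k-r$ components of $T(t-\bar t)$. Then $(w,\xi,\eta)$ are free coordinates on the solution set, and (12) holds. q.e.d.

As in [6] and [21], we consider three properties of $\Psi$ at $(\bar t,\bar x)$. Each requires the existence of suitable neighbourhoods $U$ of $\bar t$ and $V$ of $\bar x$.

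- $(\ast)$ *Lower semicontinuity around the point:* $\Psi$ is lower semicontinuous at every point of $(U\times V)\cap\operatorname{gph}\Psi$.
- $(\ast\ast)$ *Pseudo-Lipschitz continuity:* for some $\ell$, we have $\operatorname{dist}(x,\Psi(t^2))\le\ell\|t^1-t^2\|$ whenever $t^1,t^2\in U$ and $x\in\Psi(t^1)\cap V$.
- $(\ast\ast\ast)$ *Strong regularity:* $t\mapsto\Psi(t)\cap V$ is single-valued and Lipschitz on $U$.

**Theorem 3.2** *At a transversal point these three properties are equivalent. They hold if and only if $r=0$, $B$ is regular, and all principal minors of $-B^{-1}A$ are positive. For $k=0$ only $r=0$ is required.*

**Proof:** The implications $(\ast\ast\ast)\Rightarrow(\ast\ast)\Rightarrow(\ast)$ are immediate.

Property $(\ast)$ says that the projection $\operatorname{gph}\Psi\to\mathbb R^d$ is open near the point. By (12), $h(w)=Aw^++Bw^-$ is then open near $0$. Its image lies in finitely many subspaces of dimension at most $k$, so $r=0$.

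On the orthant with positive index set $I$, the map $h$ is given by the matrix $D_I$ with columns $Ae_l$ for $l\in I$ and $-Be_l$ for $l\notin I$. Openness forces every $D_I$ to be regular. If two adjacent orthants had determinants of opposite sign, both would be mapped to the same side of the hyperplane spanned by the image of their common facet. This contradicts openness at relatively interior points of that facet. So all quotients $\det D_I/\det D_\emptyset$ are positive. They are the principal minors of $-B^{-1}A$.

Conversely, suppose that the stated conditions hold. The equation $h(w)=\tau$ is the complementarity problem $w^-=B^{-1}\tau-B^{-1}Aw^+$. A linear complementarity problem whose matrix has positive principal minors is uniquely solvable for every right-hand side [18]. So $h$ is bijective with a piecewise linear inverse, and (12) gives $(\ast\ast\ast)$. q.e.d.

**Remark 3.1**

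1. For $Q=E$ every point is transversal, and Theorem 3.2 reduces to the equivalence in [6] together with a form of Robinson's criterion [17]. The examples in Section 3 of [21] show that the equivalence can fail if no assumption is made.
2. For $d=1$, the types $(0,0)$ and $(0,1)$ are types 1 and 2 of [21]. For type $(1,0)$, the numbers $A$ and $-B$ are, up to a common nonzero factor, the two principal minors compared there. Thus types 3, 4, 5 and 6 mean, respectively, that $AB<0$, that $AB>0$, that exactly one of $A,B$ vanishes, and that both vanish.

In [21] the points of type 6 are described as isolated points of the graph. Theorem 3.1 shows that this has to be corrected: such a point joins two edges lying over the same parameter value.

**Example:** Let $K=\begin{pmatrix}0&1\\0&0\end{pmatrix}$ and $q^0+Qt=(t-1,t)'$. The solution $x=(0,1)'$ at $t=0$ has type 6, and

$$\Psi(0)=\{x: x_1=0,\ x_2\ge1\}\cup\{x: x_1\ge0,\ x_2=1\}.$$

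The same configuration occurs for all nearby data $(q^0,Q)$.

## 4 Generic properties of multiparametric linear complementarity problems

Let $\mathbf Q(K)$ be the set of all $(q^0,Q)$ such that each of the finitely many spaces $L=L(z)$ satisfies

$$\dim(L+\operatorname{im}Q)=\min(n,\dim L+d),\qquad \dim(L+\operatorname{im}Q+\mathbb Rq^0)=\min(n,\dim L+d+1).$$

**Lemma 4.1** *The set $\mathbf Q(K)$ is open and dense, and its complement has measure zero. For $(q^0,Q)\in\mathbf Q(K)$, the matrix $Q$ has maximal rank and every point of $\operatorname{gph}\Psi$ is transversal.*

**Proof:** Each condition requires a matrix to have maximal rank modulo $L$, so it fails only on a proper algebraic subset. The choice $z=0$ gives the rank of $Q$. If (2) holds, then $q^0\in L(z)+\operatorname{im}Q$. The two minima then coincide, so both equal $n$. q.e.d.

**Theorem 4.1** *For every matrix $K$ and all $(q^0,Q)\in\mathbf Q(K)$ the following statements hold.*

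1. *The set $\operatorname{gph}\Psi$ is empty or homeomorphic to the interior of a compact smooth stably parallelizable $d$-manifold.*
2. *If $d<n$, then with the numbers (1)*
$$b_i(\operatorname{gph}\Psi)\le M_i\quad(0\le i\le d),\qquad\sum_ib_i(\operatorname{gph}\Psi)\le M.$$
*If $d\ge n$, then $\operatorname{gph}\Psi$ is homeomorphic to $\mathbb R^d$.*
3. *Every point of $\operatorname{gph}\Psi$ has a normal form (12) with $k+r\le d$, and $(\ast)$, $(\ast\ast)$, $(\ast\ast\ast)$ are equivalent there. For $t$ outside a finite union of hyperplanes, all solutions have type $(0,0)$.*

**Proof:** 1. The graph is homeomorphic to the zero set $Y$ of the semialgebraic $C^2$ map

$$(t,z)\mapsto F(z^3)-q^0-Qt.$$

Its derivative has the image $L(z)+\operatorname{im}Q$, which is $\mathbb R^n$ at points of $Y$. So $Y$ is a closed subset of $\mathbb R^{d+n}$ and a $d$-dimensional $C^2$ submanifold with trivial normal bundle. In particular it is stably parallelizable.

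The squared norm is proper on $Y$. Being semialgebraic, it has finitely many critical values there. Let $W$ be a sublevel set for a level above all of them. The gradient flow shows that $Y$ is $W$ with an open collar attached, so $Y$ is homeomorphic to $\operatorname{int}W$. The compact $C^2$ manifold $W$ has a compatible smooth structure [11].

2. If $d\ge n$, then $Q$ is surjective, and the solutions of (2) are parametrized by $\mathbb R^n\times\ker Q$.

Let $d<n$, and choose a surjection $\Gamma:\mathbb R^n\to\mathbb R^c$ with kernel $\operatorname{im}Q$. Since $Q$ is injective, the graph is homeomorphic to

$$X=\{z:\Gamma F(z)=\Gamma q^0\}.$$

In the notation of Theorem 2.1, $P^\varepsilon=\{w\ge0:\Gamma C_\varepsilon w=\Gamma q^0\}$. Here the $l$-th column of $C_\varepsilon$ is $-Ke_l$ if $\varepsilon_l=1$, and $e_l$ otherwise. For $w\in P^\varepsilon$, the columns of $\Gamma C_\varepsilon$ with $w_l>0$ span $\Gamma L(\varepsilon w)$, which is $\mathbb R^c$ by transversality. So every nonempty $P^\varepsilon$ is a simple $d$-slice. Theorems 2.1 and 2.2 give all the bounds.

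3. The first sentence follows from Theorems 3.1 and 3.2. If $k+r>0$, then $q^0+Qt$ lies in the proper subspace $L(z)$. By transversality this confines $t$ to a proper affine subspace, and only finitely many such subspaces occur. q.e.d.

The next theorem shows that the manifolds, the bounds and the normal forms in Theorem 4.1 all occur. Since they occur on open sets, no smaller generic class of right-hand sides can exclude them.

**Theorem 4.2**

1. *For every nonempty compact smooth stably parallelizable $d$-manifold $W$ there are $n$, $K$ and a nonempty open subset of $\mathbf Q(K)$ on which the whole set $\operatorname{gph}\Psi$ is homeomorphic to $\operatorname{int}W$.*
2. *Let $1\le d<n$ and $K=-E$. For each of the bounds $M_0,\dots,M_d,M$ there is a nonempty open subset of $\mathbf Q(K)$ on which it is attained.*
3. *Let $k+r\le d$, and let $A,B$ be arbitrary $(k+r)\times k$ matrices. There are $n$, $K$ and a nonempty open subset of $\mathbf Q(K)$ on which some point of $\operatorname{gph}\Psi$ has the normal form (12) with these matrices.*

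**Proof:** Because $\mathbf Q(K)$ is open and dense, it suffices in each case to find a nonempty open set of data with the required property.

*Statement 2.* For $K=-E$ we have $F(z)=|z|$. So the set $X$ above is $Z(P)$ with $P=(q^0+\operatorname{im}Q)\cap\mathbb R^n_+$, and Theorem 2.3 applies.

*Statement 3.* For $k=r=0$, take $n=1$, $K=1$, $q^0>0$ and the point $t=0$, $x=0$.

Otherwise put $m=k+r$, $n=k+m$ and $\Pi=(B,E)\in\mathbb R^{m\times n}$. Let the first $k$ columns of $K$ be $\binom{0}{-A}$, and let the last $m$ columns span the $k$-dimensional space $\ker\Pi$. Let $\bar z$ consist of $k$ zeros followed by $m$ ones. With $J=[k]$ we have

$$L(\bar z)=\ker\Pi,\qquad -\Pi K_J=A,\qquad \Pi E_J=B.$$

Take $q^0=F(\bar z)$ and any $Q$ for which $\Pi Q$ is surjective. For all nearby data there is a $t$ near $0$ with $q^0+Qt\in\ker\Pi$. This vector equals $F(z)$ for some $z$ with the same signs as $\bar z$. At this point the proof of Theorem 3.1 yields the given $A$ and $B$.

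*Statement 1.* We first describe $W$ by smooth equations on a sphere, and then replace these by a complementarity problem.

*Step 1: smooth equations.* Let $W'$ be $W$ with an open exterior collar. Choose a smooth function $f<1/4$ on $W'$ that is positive on $\operatorname{int}W$, negative outside $W$, and has $0$ as a regular value. In $Y=(-\frac12,\frac12)\times W'$ consider the compact hypersurface

$$\hat W=\{(s,p): s^2=f(p)\}.$$

The function $s$ on $\hat W$ has $0$ as a regular value, and $\hat W\cap\{s>0\}$ is homeomorphic to $\operatorname{int}W$.

For large $N$, take an embedding $\iota$ of $W'$ into the ball of radius $1/2$ in $\mathbb R^{N-1}$. Embed $Y$ into $S^N$ by

$$(s,p)\mapsto\Big(s,\ \iota(p),\ \sqrt{1-s^2-\|\iota(p)\|^2}\Big).$$

The normal bundle is stably trivial and its rank exceeds $\dim Y$, so it is trivial. Put $m=N-d$. Then $Y$ has an open neighbourhood $O\cong Y\times\mathbb R^{m-1}$.

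On $O$ put $\gamma_1=s^2-f(p)+\|u\|^2$, where $(s,p)$ is the base point and $u$ is the fibre coordinate. The set $\{\gamma_1\le0\}$ is compact. Let $\chi:S^N\to[0,1]$ be smooth, supported in $O$, and equal to $1$ near this set. Then

$$\gamma=\chi\cdot(\gamma_1,u)+(1-\chi)\cdot(1,0):S^N\to\mathbb R^m$$

has the zero set $\hat W$, and $0$ is a regular value. From now on $s$ denotes the first coordinate of $\mathbb R^{N+1}$.

*Step 2: stability.* We claim that if $e:S^N\to\mathbb R^m$ has sufficiently small supremum norm and Lipschitz constant, then $\{\gamma+e=0,\ s>0\}$ is homeomorphic to $\operatorname{int}W$.

Near $\hat W$, both $\gamma$ and its restriction to the equator $\{s=0\}$ are submersions. By a partition of unity, the coordinate vector fields of $\mathbb R^m$ lift to fields that are tangent to the equator along it. For a small closed ball $D$ around $0$, their flows give a diffeomorphism $\Phi:\hat W\times D\to\gamma^{-1}(D)$ with

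$$\gamma(\Phi(p,u))=u,\qquad \operatorname{sgn}s(\Phi(p,u))=\operatorname{sgn}s(p).$$

For small $e$, all zeros of $\gamma+e$ lie in $\gamma^{-1}(D)$, and $u\mapsto-e(\Phi(p,u))$ is a contraction of $D$, uniformly in $p$. Its fixed point $u(p)$ depends continuously on $p$. So $p\mapsto\Phi(p,u(p))$ is a homeomorphism from $\hat W$ onto the zero set of $\gamma+e$, and it preserves the sign of $s$. This proves the claim.

*Step 3: approximation.* Put $g(v)=\|v\|\gamma(v/\|v\|)$ and $\Omega=\{v\in\mathbb R^{N+1}:\frac12\le\|v\|_1\le2\}$. We claim that for each $\epsilon>0$ there is a finite sum

$$\pi(v)=\alpha+\sum_l\alpha_l\,(a_l'v-\tau_l)^+,\qquad \alpha,\alpha_l\in\mathbb R^m,$$

such that $\|\pi-g\|\le\epsilon$ on $\Omega$ and $\|D\pi-Dg\|\le\epsilon$ almost everywhere on $\Omega$, and such that both estimates survive all sufficiently small changes of the vectors $a_l$.

On $\Omega$, the map $g$ is a $C^1$ limit of polynomial maps. Powers of linear forms span all polynomials. It therefore suffices to approximate one map $\psi(a'v)$, where $\psi:\mathbb R\to\mathbb R^m$ is polynomial.

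Take equidistant knots $\tau_0<\tau_1<\dots$ of mesh $\delta$ in a fixed compact interval that contains $a'\Omega$ in its interior. The piecewise linear interpolant of $\psi$ has the form $\psi(\tau_0)+\sum_l\alpha_l(\,\cdot-\tau_l)^+$. Its slope on $[\tau_l,\tau_{l+1}]$ is $\alpha_0+\dots+\alpha_l$.

Insert $a_l'v$ in the $l$-th term, where $|(a_l-a)'v|<\delta/2$ on $\Omega$. The numbers $a_l'v-\tau_l$ still decrease strictly with $l$. So the positive ones are those with $l\le l^*$, for an index $l^*$ with $|\tau_{l^*}-a'v|<2\delta$. The errors in the value and in the derivative are therefore

$$O(\delta)+O\Big(\sum_l\|\alpha_l\|\,\|a_l-a\|\Big).$$

Choosing first $\delta$ and then a bound for $\|a_l-a\|$ proves the claim.

*Step 4: homogenization.* Add a set $J_0$ of $2(N+1)$ further indices with $\alpha_l=0$ and $\tau_l=0$, for which the $a_l$ are the positive and negative unit vectors. Let $n$ be the total number of indices. Write $v=(s,t,\xi)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, and put

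$$\rho(v)=\sum_{l\in J_0}(a_l'v)^+,\qquad \hat g(v)=\epsilon\xi+\rho(v)\,\pi\big(v/\rho(v)\big).$$

Initially $\rho(v)=\|v\|_1$. After sufficiently small changes of all $a_l$, we still have $\rho(v)\ge1/2$ and $v/\rho(v)\in\operatorname{int}\Omega$ for $v\in S^N$, and $\rho$ has Lipschitz constant at most $4(N+1)$. Since $g$ is positively homogeneous,

$$\hat g(v)-g(v)=\epsilon\xi+\rho(v)\,(\pi-g)\big(v/\rho(v)\big).$$

On $S^N$, the supremum norm and the Lipschitz constant of this difference are at most $C\epsilon$, where $C$ depends only on $N$.

Fix $\epsilon$ so small that Step 2 applies. As $\hat g$ is positively homogeneous, the set $\{(t,\xi):\hat g(1,t,\xi)=0\}$ is homeomorphic to $\operatorname{int}W$. This remains true after all sufficiently small changes of the $a_l$.

*Step 5: the complementarity problem.* The equation $\hat g(1,t,\xi)=0$ is equivalent to the system

$$\rho=\sum_{l\in J_0}z_l^+,\qquad \xi=-\epsilon^{-1}\Big(\alpha\rho+\sum_l\alpha_lz_l^+\Big),\qquad z_l=a_l'(1,t,\xi)-\tau_l\rho\quad\text{for all } l.$$

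On its solution set, $(t,\xi)$ and $(t,z)$ determine each other continuously. Substituting the first two equations into the last gives

$$z=-q^0-Qt+K_0z^+ .$$

The rows of $-(q^0,Q)$ consist of the first $d+1$ components of the vectors $a_l$, and $K_0$ does not depend on these components. This is equation (2) with $K=E-K_0$. Varying these components yields a full neighbourhood of $(q^0,Q)$, with $K$ fixed, on which $\operatorname{gph}\Psi$ is homeomorphic to $\operatorname{int}W$. q.e.d.

**Remark 4.1**

1. For $d=1$ the generic graph consists of $\ell_1$ lines and $\ell_2$ circles with $\ell_1+2\ell_2\le2^{n-1}$. Isolated points do not occur.
2. For $d=2$ and $d=3$, with $n$ and $K$ varying, the nonempty generic graphs are up to homeomorphism exactly the interiors of compact orientable $d$-manifolds. For $d=2<n$, the largest first Betti number is $(n-3)2^{n-2}+1$.
3. For fixed $d$ and $n\to\infty$, we have $M\sim2^{n-d}n^{\lfloor d/2\rfloor}/\lfloor d/2\rfloor!$.
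4. The proof of Theorem 4.1 uses only that $Q$ has maximal rank and that all points of the graph are transversal.

We finish by relating these results to earlier work. The manifold property alone is a transversality statement of a familiar kind. See Eaves and Scarf [7] for piecewise linear paths, and Kojima and Hirabayashi [12] and Schecter [19] for Karush–Kuhn–Tucker sets. Günzel [9] shows that convex quadratic problems already exhibit all generic local structures of stationary point sets. Miranda-Villatoro, Castaños and Franci [16] study bifurcations of linear complementarity problems and classify those with $n=2$. Ma and Sun [14] extend the theorem of [6] to $C^2$-cone reducible sets, with the whole right-hand side perturbed. To our knowledge, neither the exact maxima (1) nor the complete list of generic graphs has been determined before.

Several of the tools are borrowed. For simple polytopes $P$, the spaces $Z(P)$ are the real moment-angle manifolds, whose homology is described in [5] and [13]. The averaging in Theorem 2.1 is an analogue for orthants of the averaged Morse inequalities of Bagchi and Datta [1]. Murai connected those inequalities with graded Betti numbers; see the account in [4]. Bounds on graded Betti numbers by means of a Lefschetz element, for a prescribed Hilbert function, are due to Migliore and Nagel [15] and to Harima et al. [10]. Theorem 2.2 uses the same mechanism. The complexes $\Theta(j,m)$ are the lower hulls of cyclic polytopes that underlie the construction of Billera and Lee [2]. Smoothing by powers of $z^\pm$ appears in Garcia and Zangwill [8]. In the proof of Theorem 4.2, Step 1 is a Pontryagin–Thom type construction, and Step 3 refines the usual approximation by ridge functions.

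## References

[1] B. Bagchi, B. Datta: On stellated spheres and a tightness criterion for combinatorial manifolds. European J. Combin. 36, 2014, 294–313.

[2] L. J. Billera, C. W. Lee: A proof of the sufficiency of McMullen's conditions for f-vectors of simplicial convex polytopes. J. Combin. Theory Ser. A 31, 1981, 237–255.

[3] W. Bruns, J. Herzog: Cohen–Macaulay Rings. Revised edition, Cambridge University Press, 1998.

[4] G. Codenotti, F. Santos, J. Spreer: Average Betti numbers of induced subcomplexes in triangulations of manifolds. arXiv:1808.04220.

[5] M. W. Davis: The homology of a space on which a reflection group acts. Duke Math. J. 55, 1987, 97–104.

[6] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6, 1996, 1087–1105.

[7] B. C. Eaves, H. Scarf: The solution of systems of piecewise linear equations. Math. Oper. Res. 1, 1976, 1–27.

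[8] C. B. Garcia, W. I. Zangwill: Pathways to Solutions, Fixed Points, and Equilibria. Prentice-Hall, 1981.

[9] H. Günzel: Stationary point sets: convex quadratic optimization is universal in nonlinear optimization. arXiv:1210.6817.

[10] T. Harima, J. Migliore, U. Nagel, J. Watanabe: The weak and strong Lefschetz properties for Artinian K-algebras. J. Algebra 262, 2003, 99–126.

[11] M. W. Hirsch: Differential Topology. Springer, 1976.

[12] M. Kojima, R. Hirabayashi: Continuous deformation of nonlinear programs. Math. Programming Study 21, 1984, 150–198.

[13] S. López de Medrano: Topology of the intersection of quadrics in $\mathbb R^n$. Lecture Notes in Math. 1370, Springer, 1989, 280–292.

[14] J. Ma, D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[15] J. Migliore, U. Nagel: Reduced arithmetically Gorenstein schemes and simplicial polytopes with maximal Betti numbers. Adv. Math. 180, 2003, 1–63.

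[16] F. A. Miranda-Villatoro, F. Castaños, A. Franci: Equivalence of linear complementarity problems: theory and application to nonsmooth bifurcations. arXiv:2108.06917.

[17] S. M. Robinson: Strongly regular generalized equations. Math. Oper. Res. 5, 1980, 43–62.

[18] H. Samelson, R. M. Thrall, O. Wesler: A partition theorem for Euclidean n-space. Proc. Amer. Math. Soc. 9, 1958, 805–807.

[19] S. Schecter: Structure of the first-order solution set for a class of nonlinear programs with parameters. Math. Programming 34, 1986, 84–110.

[20] R. P. Stanley: The number of faces of a simplicial convex polytope. Adv. Math. 35, 1980, 236–238.

[21] K. Tammer: Parametric linear complementarity problems. Preprint, Humboldt-Universität Berlin.
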